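# First-Order Regret for Nonstochastic Contextual Combinatorial Bandits with an Unknown Context Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider combinatorial bandits with i.i.d. contexts in $\mathbb R^d$, actions that select at most $m$ of $K$ components, and bilinear losses chosen by a nonoblivious adversary. We give an algorithm that neither knows the context distribution nor can sample from it. If the losses are nonnegative and the best policy has total loss $L_T^*$, its regret is $\widetilde O(\sqrt{dKL_T^*})$ with semi-bandit feedback and $\widetilde O(m\sqrt{dKL_T^*})$ with full-bandit feedback, plus a term that is polylogarithmic in the horizon. Both leading terms are optimal up to logarithms, and no eigenvalue of the context covariance appears. The semi-bandit algorithm runs in polynomial time given a linear optimisation oracle.

## 1 INTRODUCTION

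A recommendation system assembles a list of items for each arriving user while the appeal of the items changes over time. Such a system knows its user population only through the users it has already served. Moreover, when some policy almost never fails, we would like the system to fail rarely too, which a regret bound of order $\sqrt T$ does not promise.

Zierahn et al. (2023) formalised this task as the nonstochastic contextual combinatorial bandit problem. For contexts of norm at most $\sigma$, their Theorems 6 and 8 bound the regret, up to logarithms, by
$$\sqrt{mKT\max\{d,\ m\sigma^2/\lambda_{\min}\}}\qquad\text{and}\qquad m^{3/2}\sqrt{KT\max\{d,\ m\sigma^2/\lambda_{\min}\}}$$
under semi-bandit and full-bandit feedback respectively. Here $\lambda_{\min}\le\sigma^2/d$ is the smallest eigenvalue of $\mathbb E[XX^\top]$. These results require a sampler for the context distribution and do not improve when losses are small. They also exceed the accompanying lower bounds by at least $\sqrt m$, a gap the authors left open.

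We remove all three limitations with one algorithm. Let $\rho$ bound the product of the norms of contexts and loss matrices, let $\Lambda$ be of order $\ln(dK\rho T)$, and let $L_T\le mT$ be the learner's expected total absolute loss. Up to universal constants, our bounds are the following.

| Feedback | No sampler | With a sampler |
|---|---|---|
| Semi-bandit | $\Lambda^2\sqrt{dKL_T}+\rho(dK)^{11}\Lambda^8$ | $\Lambda\sqrt{dKL_T}+dK\Lambda^2$ |
| Full-bandit | $m\Lambda^2\sqrt{dKL_T}+\rho m^2(dK)^{11}\Lambda^8$ | $m\Lambda\sqrt{dKL_T}+m^2dK\Lambda^2$ |

For nonnegative losses, $L_T$ can be replaced by the loss $L_T^*$ of the best policy. In the worst case the leading terms are $\widetilde O(\sqrt{dmKT})$ and $\widetilde O(m^{3/2}\sqrt{dKT})$. The bounds without a sampler are our main result. To our knowledge, no first-order bound was known without a sampler, even for $m=1$ and with an arbitrary polynomial dependence on $d$ and $K$.

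The difficulty is that the current policy depends on the past contexts. Reusing them to estimate a covariance therefore creates a bias, and bounding this bias uniformly over policies loses powers of $dK$. A short window of fresh contexts does not suffice either, because all the loss may lie on contexts too rare to appear in the window. We use past contexts for a first estimate and future contexts to correct the part of its bias that comes from frequent contexts. The meaning of "frequent" adapts to the rate at which loss accumulates. While one copy of the learner waits for its correction, others take over, and $O(\ln T)$ copies are enough.

The closest earlier results concern linear contextual bandits in dimension $D$, which for us is $dK$, with losses of unit size.

- With a sampler, Dai et al. (2023) obtain $\widetilde O(\sqrt{DT\ln|\mathcal A|})$. This already gives the worst-case full-bandit rate in the last column.
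- Without one, Liu et al. (2023) obtain $\widetilde O(D^2\sqrt T)$, or $\widetilde O(D\sqrt T)$ in exponential time.
- Van Erven et al. (2025) obtain $\widetilde O(\min\{D^2\sqrt T,\sqrt{D^3T\ln|\mathcal A|}\})$ without a sampler and $\widetilde O(D\sqrt{L_T^*})$ with one. Both algorithms are oracle-efficient.
- Olkhovskaya et al. (2023) obtain $\widetilde O(K\sqrt{dL_T^*})$ for $m=1$ and a known log-concave context distribution.

For contextual semi-bandits, the best-of-both-worlds algorithm of Li et al. (2025) uses additional context samples and a positive definite covariance. The results of Qin and Zhang (2026), and the first-order bounds of arXiv:2612.34157, assume a fixed mean loss function.

Several of our tools have precedents. Our potential puts the features approximately in $\ell_1$ Lewis position (Lewis, 1978; Cohen and Peng, 2015). For $d=1$ it is essentially the log-barrier, whose first-order guarantees are due to Foster et al. (2016) and Wei and Luo (2018). Reusing contexts through uniform convergence follows Liu et al. (2023), and estimating importance weights on separate rounds appears in Schneider and Zimmert (2023). Our correction is one term of a Neumann series, the expansion behind the matrix geometric resampling of Neu and Olkhovskaya (2020). Running several copies is a standard way to handle delays (Joulani et al., 2013). Our shrinking step is a form of increasing learning rate (Lee et al., 2020) and is close to the bonus of van Erven et al. (2025).

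Section 2 describes the setting and the potential. Sections 3 and 4 treat the two feedback models, and Section 5 gives lower bounds. The remaining proofs are in the appendices.

## 2 PRELIMINARIES

Let $\mathcal A\subseteq\{0,1\}^K$, with $\|A\|_1\le m$ for all $A\in\mathcal A$. Let $\mathcal D$ be a distribution with support $\mathcal X\subseteq\mathbb R^d$, and let $T\ge3$. Round $t\le T$ proceeds as follows.

1. The adversary chooses $\Theta_t\in\mathbb R^{d\times K}$ as a function of the history.
2. A context $X_t\sim\mathcal D$ is drawn independently and shown to the learner.
3. The learner plays $A_t\in\mathcal A$ and suffers $X_t^\top\Theta_tA_t$.
4. The learner sees $X_t^\top\Theta_t\odot A_t$ (semi-bandit) or only $X_t^\top\Theta_tA_t$ (full-bandit).

The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^TX_t^\top\Theta_tA_t-L_T^*,\qquad L_T^*=\min_{\pi:\mathcal X\to\mathcal A}\mathbb E\sum_{t=1}^TX_t^\top\Theta_t\pi(X_t).$$
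As in Zierahn et al. (2023), we assume $\|x\|\le\sigma$, $\|\Theta_t\|_F\le G$ and $\|x^\top\Theta_t\|_\infty\le1$ for $x\in\mathcal X$. The learner knows $\sigma$, $G$ and $T$. We put $\rho=\max\{1,\sigma G\}$.

**Additional notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\lesssim$ hides universal constants. We write $\mathbb E_t$ for expectation given the history before round $t$, and $\mathbb E_X$ for expectation over an independent $X\sim\mathcal D$. The constants $c_1,c_2,c_3$ are universal and are chosen sufficiently large, in this order.

**Items and groups.** Both feedback models are instances of the following *item model*. The coordinates of $\mathbb R^D$ are partitioned into groups. Each item $i$ of a finite set $\mathcal I$ belongs to one group, and has a known feature $z_i(x)$ supported on that group, with $\|z_i(x)\|\le1$.

The learner selects a set $S_t$ from a family $\mathcal S\subseteq\{0,1\}^{\mathcal I}$ whose members contain at most one item per group. For each $i\in S_t$ it suffers and observes $\ell_{t,i}=\langle z_i(X_t),\theta_t\rangle$. We assume $\|\theta_t\|\le\rho$ and $|\langle z_i(x),\theta_t\rangle|\le1$ on $\mathcal X$. Write
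$$r_t=\sum_{i\in S_t}|\ell_{t,i}|\le D,\qquad \bar r_t=\mathbb E_tr_t.$$

After deleting unused items, fix for each $i$ a set $S^i\in\mathcal S$ containing it. Define
$$\mathcal P=\Big(1-\frac1T\Big)\operatorname{conv}\mathcal S+\frac1{T|\mathcal I|}\sum_iS^i,\qquad \tau=\ln(T|\mathcal I|),\qquad\Lambda=\ln(D\rho\tau T).$$
Every $a\in\mathcal P$ satisfies $a_i\in[e^{-\tau},1]$ and $\sum_ia_i\le D$. On this interval the function $h(y)=y-\frac1\tau y\ln y$ is 2-Lipschitz and satisfies $y\le h(y)\le2y$.

**States and policies.** A *state* is a pair $(Y,M)$, where $Y\in\mathbb R^D$ and $M$ is an invertible matrix that is block diagonal with respect to the groups. Put $w_i(x)=\|Mz_i(x)\|$ and $\bar z_i(x)=Mz_i(x)/w_i(x)$, with $\bar z_i=0$ if $w_i=0$. The policy $a(x)$ of the state is a maximiser in
$$\phi_x(Y,M)=\max_{a\in\mathcal P}\sum_i\Big(w_i(x)h(a_i)-a_i\langle Y,z_i(x)\rangle\Big).\tag{1}$$
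We also associate with the state a matrix-valued function and its truncations:
$$g(x)=\sum_ih(a_i(x))\,w_i(x)\,\bar z_i(x)\bar z_i(x)^\top,\qquad g^{[j]}(x)=\min\Big\{1,\frac j{\operatorname{tr}g(x)}\Big\}\,g(x).$$

**The pool.** The learner holds a *pool* of $N$ i.i.d. contexts, whose empirical average is denoted by $\widehat{\mathbb E}$. Set
$$C=c_1D^2\ln(ND\rho\tau T),\qquad\epsilon=400DC/N,$$
and assume $\epsilon\le1$. A state is *admissible* if $\|Y\|\le2DNT$ and $\epsilon^2\|M\|^2\le2$. In particular, an admissible state has $\|M\|\le N$.

**Lemma 1.** *With probability at least $1-T^{-2}$, the following holds for all admissible states, all $\Gamma\in\{g,\,g^{[j]},\,g-g^{[j]}:j\in[T]\}$ and all $\psi$ with $\|\psi\|\le5D\rho$:*
$$\big\|(\mathbb E_X-\widehat{\mathbb E})\Gamma\psi\big\|\le\sqrt{\frac{C\,\mathbb E_X\|\Gamma(X)\psi\|^2}N}+\frac CN\Big(1+\sup_{x\in\mathcal X}\|\Gamma(x)\psi\|\Big).$$

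We call such a pool *good*. All later lemmas assume a good pool.

**Balancing.** Define
$$J(Y,M)=\mathbb E_X\phi_X(Y,M)+\frac{\epsilon^2}2\|M\|_F^2-\ln|\det M|,$$
$$H=\mathbb E_Xg+\epsilon^2MM^\top,\qquad\widehat H=\widehat{\mathbb E}g+\epsilon^2MM^\top.$$
A state is *balanced* if $\frac12I\preceq\widehat H\preceq2I$. The learner cannot evaluate $J$. However, a violation of balance is large enough to certify a direction in which $J$ decreases.

> **Algorithm 1: Balance.** Let $\beta=1/(20\tau)$. Repeat until the state is balanced, recomputing $\widehat H$ each time:
>
> 1. If $\widehat H$ has an eigenvalue above $2$, set $M\leftarrow(I-\beta\xi\xi^\top)^{1/2}M$.
> 2. Otherwise it has one below $\frac12$. Set $M\leftarrow(I+\beta\xi\xi^\top)^{1/2}M$.
>
> In both cases $\xi$ is a corresponding unit eigenvector supported on one group.

**Lemma 2.** *From an admissible state, each step of Balance preserves admissibility and decreases $J$ by at least $1/(200\tau)$. A balanced admissible state satisfies $H\preceq\frac73I$ and $\|M^{-1}\|\le5D$.*

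Since $J(Y,\cdot)$ is bounded below, Balance terminates. We call an admissible state *regular* if $\frac13I\preceq\widehat H\preceq3I$, $H\preceq3I$ and $\|M^{-1}\|\le5D$.

**Regret decomposition.** Replacing a comparator $\pi$ by the $\mathcal P$-valued policy $a^*=(1-\frac1T)\pi+\frac1{T|\mathcal I|}\sum_iS^i$ changes the total loss by at most $2D$. Fix such an $a^*$. For a state with policy $a$, put
$$\mu=\mathbb E_X\sum_ia_iz_i,\qquad\mu^*=\mathbb E_X\sum_ia_i^*z_i,\qquad p=M(\mu-\mu^*),\qquad V=\|M\mu^*\|.$$
If this state is used in round $t$, the conditional expected regret against $a^*$ is $\langle\vartheta_t,p\rangle$, where $\vartheta_t=M^{-\top}\theta_t$. We track the potential $F(Y,M)=J(Y,M)+\langle Y,\mu^*\rangle$.

**Lemma 3.**

*(a) At a regular state, $\|p\|\le3D+V$. If, in addition, the restriction of $U$ to every group has norm at most $1/\tau$, then*
$$F(Y+M^\top U,M)\le F(Y,M)-\langle U,p\rangle+3\tau\|U\|^2.$$

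*(b) For $\gamma\in[0,\frac12]$, we have $F((1-\gamma)Y,(1-\gamma)M)\le F(Y,M)-\gamma V+2\gamma D$.*

*(c) We have $F(0,I)\le3D$, and $F\ge-D\ln N$ at admissible states.*

*(d) Let $(Y,M)$ be balanced, let $\tau\|U\|\le1/(100D)$, and suppose that $(Y,M)$ and $(Y+M^\top U,M)$ are admissible. Then the second state is regular, and its vector $p'$ satisfies $\|p'-p\|\le12D\tau\|U\|$.*

## 3 SEMI-BANDIT SETTING

We work in the item model and specialise at the end of the section. A subscript $t$ refers to the state used in round $t$. The learner draws $S_t\in\mathcal S$ with mean $a_t(X_t)$ and estimates $\vartheta_t$ by
$$u_t=\widehat H_t^{-1}\sum_{i\in S_t}\frac{h(a_{t,i}(X_t))}{a_{t,i}(X_t)}\,\ell_{t,i}\,\bar z_i(X_t).\tag{2}$$
The size of this estimator is controlled by the observed loss, however small the sampling probabilities are. Put $B=DC^2$.

**Lemma 4.** *Suppose that the state in round $t$ is regular.*

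*(a) The restriction of $u_t$ to every group has norm at most $6$, and $\|u_t\|^2\le36\min\{r_t,r_t^2\}$. Moreover, $\mathbb E_X\|g_t(X)\vartheta_t\|^2\le4\bar r_t$.*

*(b) The bias $b_t=\mathbb E_tu_t-\vartheta_t$ satisfies $\|b_t\|\lesssim\sqrt{C\bar r_t/N}+\rho DC/N$.*

*(c) For $j\le\min\{N,T\}$, the matrix $R=\widehat H_t^{-1}(\mathbb E_X-\widehat{\mathbb E})g_t^{[j]}$ satisfies $\|R\|\lesssim C\sqrt{j/N}$ and*
$$\big\|(I-R)\mathbb E_tu_t-\vartheta_t\big\|\lesssim\frac C{\sqrt{jN}}+\frac{\rho B(1+j\bar r_t)}N.$$

**With a sampler.** In this case part (b) suffices. Draw a pool of size $N=\operatorname{poly}(D,\rho,\tau,T)$, large enough that $\epsilon\le1$ and $\|b_t\|\le1/T$. Start from $(0,I)$ and balance. After each round, set $Y\leftarrow Y+\eta M^\top u_t$, multiply the state by $1-\eta/T$, and balance again. We allow any $\eta\le\eta_0:=1/(6\tau)$.

**Without a sampler.** Now the pool consists of the first $N$ contexts and serves for at most $N$ further rounds. Summing the bound in (b) would multiply the leading term of the regret by a power of $D$. Part (c) shows that subtracting $Ru_t$ leaves a much smaller bias, and $R$ can be estimated without bias from future contexts.

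Algorithm 2 does this in *blocks* of rounds, each carrying loss about $B$. Its parameters are
$$\eta\le\eta_0:=\frac1{c_3\tau\rho B^2},\qquad\omega(n)=C\sqrt{\frac nN}+\rho B^2\frac nN.$$

> **Algorithm 2.** Keep $2+\lceil\log_2N\rceil$ copies of the state. Each is initialised at $(0,I)$, balanced, and marked free. Whenever no block is in progress, start one with a free copy.
>
> 1. **Play.** Index the rounds of the block by $j=1,2,\dots$ In round $j$, play the policy of the copy, compute $u_j$ by (2), and set $Y\leftarrow Y+\eta M^\top u_j$. End the block at the first $n$ with $\sum_{j\le n}r_j\ge B$.
> 2. **Wait.** Let other copies play the next $n$ rounds, and record their contexts $X'_1,\dots,X'_n$.
> 3. **Correct.** Compute
> $$\Delta=\sum_{j=1}^n\widehat H_j^{-1}\Big(\frac1j\sum_{s=1}^jg_j^{[j]}(X'_s)-\widehat{\mathbb E}g_j^{[j]}\Big)u_j,\qquad\Delta'=\Delta\,\mathbb 1\{\tau\eta\|\Delta\|\le1\},$$
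> and set $Y\leftarrow Y-\eta M^\top\Delta'$.
> 4. **Shrink.** Multiply the state by $1-\gamma$, where $\gamma=c_2\eta\,\omega(n)$. Balance it and mark the copy free.

A run may be terminated at any stopping time. In the analysis we then end the current block and complete Steps 2–4 for all copies, using imaginary further contexts if necessary.

**Lemma 5.** *A free copy is always available. All states are admissible, and the states in Step 1, including the one after its last update, are regular. In every block, $\sum_jr_j\le2B$ and $\sum_j\|u_j\|\le12B$.*

Fix a block. Let $\mathbb E_0$ and $\mathbb E'$ denote expectation given the history at its start and at its end, respectively. Put $R_j=\widehat H_j^{-1}(\mathbb E_X-\widehat{\mathbb E})g_j^{[j]}$.

The next lemma is the key estimate. Each fresh context corrects many rounds at once, yet the leading term of the second moment carries no dimension factor.

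**Lemma 6.** *We have $\big\|\mathbb E'\Delta'-\sum_{j\le n}R_ju_j\big\|\lesssim1/N$ and*
$$\mathbb E_0\|\Delta'\|^2\lesssim\mathbb E_0\Big[\sum_{j\le n}r_j+\rho^2C^2B^2\frac nN\Big].$$

**Lemma 7.** *Let $F^-$ and $F^+$ be the potential of the copy before Step 1 and after Step 4. Then*
$$\mathbb E_0\Big[\sum_{j\le n}\langle\vartheta_j,p_j\rangle+\frac{F^+-F^-}\eta\Big]\lesssim\mathbb E_0\Big[\tau\eta\sum_{j\le n}r_j+D\,\omega(n)\Big].$$

**Tuning.** Put $\alpha=D\Lambda$ with a sampler and $\alpha=D\Lambda^2$ without one. Start with $\eta=\eta_0$. Whenever the sum of $r_t$ over the current run exceeds $\alpha/(\tau\eta^2)$, halve $\eta$ and restart with the same pool.

Without a sampler, apply this scheme separately to each epoch $(N,2N]$, for $N=1,2,4,\dots$ Play arbitrarily in round 1 and in epochs with $\epsilon>1$.

**Theorem 8.** *In the item model, let $L=\mathbb E\sum_tr_t$. Without a sampler, the algorithm guarantees*
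$$\mathcal R_T\lesssim\sqrt{D\tau\Lambda^3L}+\rho\tau D^{11}\Lambda^7.$$
*With a sampler, it guarantees $\mathcal R_T\lesssim\sqrt{D\tau\Lambda L}+D\tau\Lambda$. If the losses are nonnegative, both bounds hold with $L$ replaced by the loss of the best policy.*

For the semi-bandit problem, let the items be the $K$ components, each with its own group of $d$ coordinates. Take $\mathcal S=\mathcal A$, $z_k(x)=\operatorname{vec}(xe_k^\top)/\sigma$ and $\theta_t=\sigma\operatorname{vec}\Theta_t$. Then $D=dK$ and $\tau\le\Lambda\lesssim\ln(dK\rho T)$, so Theorem 8 gives our main result.

**Theorem 9.** *Under semi-bandit feedback, let $L_T=\mathbb E\sum_t\|X_t^\top\Theta_t\odot A_t\|_1\le mT$. With no access to $\mathcal D$ beyond the observed contexts,*
$$\mathcal R_T\lesssim\Lambda^2\sqrt{dKL_T}+\rho(dK)^{11}\Lambda^8.$$
*With a sampler, $\mathcal R_T\lesssim\Lambda\sqrt{dKL_T}+dK\Lambda^2$. For nonnegative losses, $L_T$ may be replaced by $L_T^*$.*

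**Computational efficiency.** Besides linear algebra, the algorithm solves the concave problem (1) and decomposes points of $\operatorname{conv}\mathcal A$ into distributions on $\mathcal A$. As in Zierahn et al. (2023), we treat these two operations as exact. Given a linear optimisation oracle for $\mathcal A$, both can be carried out to exponential accuracy in polynomial time (Grötschel et al., 1988).

Balance is always called with $\|M^{-1}\|\le10D$, so $J$ can decrease by at most $O(D^2NT)$ during a call. By Lemma 2, a call takes $O(\tau D^2NT)$ steps on a good pool. If this limit is exceeded, the learner plays arbitrarily for as long as that pool is in use. The total time and the number of oracle calls are therefore polynomial in $d$, $K$, $T$ and $\rho$.

## 4 FULL-BANDIT SETTING

When only the total loss is observed, we let each action be an item. There is a single group of $D=dK$ coordinates, and $\mathcal S$ consists of the singletons. Take
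$$z_A(x)=\frac{\operatorname{vec}(xA^\top)}{\sigma m},\qquad\theta_t=\sigma\operatorname{vec}\Theta_t.$$
The loss of item $A$ is $x^\top\Theta_tA/m\in[-1,1]$, so the feedback of the item model is exactly full-bandit feedback. Since $|\mathcal A|\le(K+1)^m$, we have $\tau\lesssim m\Lambda$, and again $\Lambda\lesssim\ln(dK\rho T)$. Applying Theorem 8 and multiplying by $m$ proves the following.

**Theorem 10.** *Under full-bandit feedback, let $L_T=\mathbb E\sum_t|X_t^\top\Theta_tA_t|\le mT$. With no access to $\mathcal D$ beyond the observed contexts,*
$$\mathcal R_T\lesssim m\Lambda^2\sqrt{dKL_T}+\rho m^2(dK)^{11}\Lambda^8.$$
*With a sampler, $\mathcal R_T\lesssim m\Lambda\sqrt{dKL_T}+m^2dK\Lambda^2$. For nonnegative losses, $L_T$ may be replaced by $L_T^*$.*

**Computational efficiency.** Problem (1) now has $|\mathcal A|$ variables, so the running time is polynomial in $|\mathcal A|$, $d$, $K$, $T$ and $\rho$. We do not claim an oracle-efficient implementation in this setting.

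## 5 LOWER BOUNDS

Zierahn et al. (2023) prove lower bounds for a restricted class of algorithms. Because the protocol allows a nonoblivious adversary, a direct reduction to the non-contextual problem covers all algorithms. It shows that our leading terms are optimal up to logarithms.

**Theorem 11.** *There is a universal $n_0$ with the following property. Let $m$ divide $K$, with $K\ge2m$. Let $n\ge\max\{n_0,mK\}$, $T\ge2dn$ and $L=dmn$. In each feedback model there are an action set and a context distribution such that every algorithm, even one that knows $\mathcal D$, faces an adversary with component losses in $[0,1]$, with $L_T^*\le L$, and with*
$$\mathcal R_T\gtrsim\sqrt{dKL}\quad\text{(semi-bandit)},\qquad\mathcal R_T\gtrsim m\sqrt{dKL/\ln n}\quad\text{(full-bandit)}.$$

## 6 DISCUSSION

Not knowing the context distribution costs only logarithmic factors and an additive term, even when regret is measured on the scale of the best policy's loss.

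Some limitations remain. The additive term without a sampler has a high degree in $dK$, so those bounds are near-optimal only when the loss exceeds a large polynomial in $dK$. We have not optimised this degree, and do not know whether it can be reduced to the one obtained with a sampler. Our logarithmic factors are also larger than those of Zierahn et al. (2023). Finally, we leave open whether the guarantee of Theorem 10 without a sampler can be attained with only a linear optimisation oracle.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.

Cohen, A., Hazan, T., and Koren, T. (2017). Tight bounds for bandit combinatorial optimization. *COLT*.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.

Dai, Y., Luo, H., Wei, C.-Y., and Zimmert, J. (2023). Refined regret for adversarial MDPs with linear function approximation. *ICML*.

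*Efficient first-order contextual bandits with large action spaces* (2026). arXiv:2612.34157.

Foster, D. J., Li, Z., Lykouris, T., Sridharan, K., and Tardos, É. (2016). Learning in games: Robustness of fast convergence. *NeurIPS*.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Joulani, P., György, A., and Szepesvári, C. (2013). Online learning under delayed feedback. *ICML*.

Lee, C.-W., Luo, H., Wei, C.-Y., and Zhang, M. (2020). Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*.

Li, M., Schneider, P. J., Aleksić, J., and Kuhn, D. (2025). Efficient best-of-both-worlds algorithms for contextual combinatorial semi-bandits. arXiv:2508.18768.

Liu, H., Wei, C.-Y., and Zimmert, J. (2023). Bypassing the simulator: Near-optimal adversarial linear contextual bandits. *NeurIPS*.

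Neu, G. and Olkhovskaya, J. (2020). Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*.

Olkhovskaya, J., Mayo, J., van Erven, T., Neu, G., and Wei, C.-Y. (2023). First- and second-order bounds for adversarial linear contextual bandits. *NeurIPS*.

Qin, H. and Zhang, C. (2026). Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686.

Schneider, J. and Zimmert, J. (2023). Optimal cross-learning for contextual bandits with unknown context distributions. *NeurIPS*.

Van Erven, T., Mayo, J., Olkhovskaya, J., and Wei, C.-Y. (2025). An improved algorithm for adversarial linear contextual bandits via reduction. *NeurIPS*. Revised in 2026, arXiv:2508.11931.

Wei, C.-Y. and Luo, H. (2018). More adaptive algorithms for adversarial bandits. *COLT*.

Zierahn, L., van der Hoeven, D., Cesa-Bianchi, N., and Neu, G. (2023). Nonstochastic contextual combinatorial bandits. *AISTATS*.

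## A DETAILS OF SECTION 2 (PRELIMINARIES)

Fix a context and a state. Let $f$ be the objective in (1), let $a$ be its maximiser, and put $\operatorname{kl}(y',y)=y'\ln(y'/y)-y'+y$. First-order optimality gives, for all $a'\in\mathcal P$,
$$f(a')\le f(a)-\frac1\tau\sum_iw_i\operatorname{kl}(a'_i,a_i).$$
We use two consequences.

First, for $|v|\le1$ we have $\sup_{y'}\{v(y'-y)-\operatorname{kl}(y',y)\}=y(e^v-1-v)\le yv^2$. Hence, if each $\chi_i$ is $l_i$-Lipschitz on $[e^{-\tau},1]$ with $\tau l_i\le1$, then
$$\max_{a'\in\mathcal P}\Big\{f(a')+\sum_iw_i\chi_i(a'_i)\Big\}\le f(a)+\sum_iw_i\chi_i(a_i)+\tau\sum_iw_ia_il_i^2.\tag{3}$$

Second, $\operatorname{kl}(y',y)\ge(y'-y)^2/(2\max\{y,y'\})$, so Cauchy–Schwarz gives
$$\Big(\sum_iw_i|a'_i-a_i|\Big)^2\le2\tau\big(f(a)-f(a')\big)\sum_iw_i\max\{a_i,a'_i\}.\tag{4}$$

**Proof of Lemma 1.** Take admissible states with $\|Y-Y'\|\le\delta$ and $\|M-M'\|\le\delta$, where $\delta\le1$. Their objectives differ by at most $3D\delta$ on $\mathcal P$, so their policies satisfy $f(a)-f(a')\le6D\delta$. By (4),
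$$\sum_iw_i|a'_i-a_i|\le\sqrt{24\tau D^2N\delta}.$$
The map $v\mapsto vv^\top/\|v\|$ is 3-Lipschitz from the Euclidean norm to the trace norm. Therefore, for every $x$,
$$\|g(x)-g'(x)\|_{\rm tr}\le2\sqrt{24\tau D^2N\delta}+6D\delta.$$
Truncation is a radial retraction, so it is 2-Lipschitz in the trace norm.

Consider the functions $\varphi(x)=\xi^\top\Gamma(x)\psi$ with $\|\xi\|\le1$. Their parameters $(Y,M,\xi,\psi)$ have dimension at most $4D^2$ and size polynomial in $ND\rho T$. By the preceding estimate, the family has a $1/N$-net in the supremum norm whose log-cardinality is $O(D^2\ln(ND\rho\tau T))$.

Apply Bernstein's inequality with a union bound over the net. Passing to the nearest net point changes both $\sqrt{\mathbb E_X\varphi^2}$ and $\|\varphi\|_\infty$ by at most $1/N$. For large $c_1$, with probability at least $1-T^{-2}$, every $\varphi$ therefore satisfies
$$|(\mathbb E_X-\widehat{\mathbb E})\varphi|\le\sqrt{C\,\mathbb E_X\varphi^2/N}+C(1+\|\varphi\|_\infty)/N.$$
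Taking the supremum over $\xi$ finishes the proof. ∎

**Proof of Lemma 2.** At an admissible state, $\operatorname{tr}g\le2D\|M\|\le3D/\epsilon$. For a unit vector $\xi$, put $v=\xi^\top H\xi$. Since $\|g\xi\|^2\le(\operatorname{tr}g)\,\xi^\top g\xi$, Lemma 1 gives
$$|v-\xi^\top\widehat H\xi|\le\sqrt{3v/400}+1/100\le(1+v)/10.\tag{5}$$

Let $M'=(I\pm\beta\xi\xi^\top)^{1/2}M$. Then $w'_i\le w_i\big(1\pm\frac\beta2\langle\bar z_i,\xi\rangle^2\big)$. Apply (3) with $\chi_i=\pm\frac\beta2\langle\bar z_i,\xi\rangle^2h$ and $l_i=\beta\langle\bar z_i,\xi\rangle^2$, and use $\ln(1\pm\beta)\ge\pm\beta-\beta^2$. This gives
$$J(Y,M')-J(Y,M)\le\pm\frac\beta2(v-1)+\beta^2\Big(\tau v+\frac12\Big).$$
By (5), $v\ge1.7$ in Step 1, where the sign is negative, and $v\le2/3$ in Step 2. In both cases the right-hand side is at most $-\beta/10$.

Step 1 does not increase $\|M\|$. In Step 2 we have $\widehat H\preceq2I$, and the eigenvalue of $\xi$ is below $\frac12$, so
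$$\epsilon^2M'M'^\top\preceq(I+\beta\xi\xi^\top)^{1/2}\widehat H(I+\beta\xi\xi^\top)^{1/2}\preceq2I.$$
Thus admissibility is preserved.

At a balanced state, (5) gives $H\preceq\frac73I$. Also $w_i\langle\bar z_i,\xi\rangle^2\le\|M^\top\xi\|$, so every unit vector $\xi$ satisfies
$$\tfrac12\le\xi^\top\widehat H\xi\le2D\|M^\top\xi\|+\|M^\top\xi\|^2.$$
Hence $\|M^\top\xi\|\ge1/(5D)$. ∎

**Proof of Lemma 3.** (a) We have $\|M\mu\|\le\mathbb E_X\sum_ia_iw_i\le\operatorname{tr}H\le3D$. Apply (3) with $\chi_i(y)=-y\langle\bar z_i,U\rangle$. Its last term is at most $\tau U^\top gU$. Now average over $X$.

(b) Substituting $a^*$ into (1) gives
$$\mathbb E_X\phi_X(Y,M)+\langle Y,\mu^*\rangle\ge\mathbb E_X\sum_iw_ih(a_i^*)\ge V.\tag{6}$$
The left-hand side is positively homogeneous in $(Y,M)$, so shrinking decreases it by at least $\gamma V$. The Frobenius term also decreases. The determinant term increases by $-D\ln(1-\gamma)\le2\gamma D$.

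(c) The first claim follows from $\phi_x(0,I)\le2D$ and $\epsilon\le1$. The second follows from (6) and $\|M\|\le N$.

(d) Let $a'$ be the new policy and $\delta=\sum_iw_i|a'_i-a_i|$. Optimality of $a'$ gives $f(a)-f(a')\le\|U\|\delta$. By (4), $\delta\le2\tau\|U\|(\operatorname{tr}g+\delta)$, and hence $\delta\le4\tau\|U\|\operatorname{tr}g$.

We have $\|g'-g\|\le2\delta$, $\widehat{\mathbb E}\operatorname{tr}g\le2D$ and $\mathbb E_X\operatorname{tr}g\le3D$. So $\widehat H$ and $H$ change by at most $0.16$ and $0.24$ in norm, which gives regularity. Finally, $\|p'-p\|\le\mathbb E_X\delta\le12D\tau\|U\|$. ∎

## B DETAILS OF SECTION 3 (SEMI-BANDIT SETTING)

**Proof of Lemma 4.** (a) Write $u_t=\widehat H_t^{-1}o_t$. The summands of $o_t$ lie in different groups and have norms at most $2|\ell_{t,i}|$. Hence
$$\|o_t\|^2\le4\sum_{i\in S_t}\ell_{t,i}^2\le4\min\{r_t,r_t^2\}.$$
The matrix $\widehat H_t^{-1}$ is block diagonal with norm at most 3, which proves the claims about $u_t$.

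Since $\langle z_i,\theta_t\rangle=w_i\langle\bar z_i,\vartheta_t\rangle$, we have $\mathbb E_t[o_t\mid X_t=x]=g_t(x)\vartheta_t$. Jensen's inequality gives
$$\mathbb E_X\|g_t\vartheta_t\|^2\le4\bar r_t,\qquad\sup_{x\in\mathcal X}\|g_t(x)\vartheta_t\|\le2\sqrt D.\tag{7}$$

(b) We have $\widehat H_t\vartheta_t=\widehat{\mathbb E}g_t\vartheta_t+\epsilon^2M\theta_t$, and therefore
$$b_t=\widehat H_t^{-1}\big((\mathbb E_X-\widehat{\mathbb E})g_t\vartheta_t-\epsilon^2M\theta_t\big).$$
As $\|\vartheta_t\|\le5D\rho$, Lemma 1 and (7) bound the first term. For the second, $\|\epsilon^2M\theta_t\|\le2\epsilon\rho\lesssim\rho DC/N$.

(c) For every $\psi$, we have $\|g_t^{[j]}\psi\|\le j\|\psi\|$ and
$$\mathbb E_X\|g_t^{[j]}\psi\|^2\le j\,\psi^\top H_t\psi\le3j\|\psi\|^2.\tag{8}$$
Lemma 1 and $j\le N$ give $\|R\|\lesssim C\sqrt{j/N}$. Next,
$$(I-R)\mathbb E_tu_t-\vartheta_t=\widehat H_t^{-1}\Big((\mathbb E_X-\widehat{\mathbb E})(g_t-g_t^{[j]})\vartheta_t-\epsilon^2M\theta_t\Big)-Rb_t.$$
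The vector $(g_t-g_t^{[j]})\vartheta_t$ has norm at most $2\sqrt D$. It vanishes unless $\operatorname{tr}g_t>j$, an event of probability at most $3D/j$ by Markov's inequality. By Lemma 1 and $D^2\le C$, the first term on the right has norm $\lesssim C/\sqrt{jN}+\rho DC/N$. By (b),
$$\|Rb_t\|\lesssim\frac{C^{3/2}\sqrt{j\bar r_t}+\rho DC^2}N\lesssim\frac{\rho B(1+j\bar r_t)}N.\qquad∎$$

**Proof of Lemma 5.** Suppose that a block must start in round $t$. Consider a waiting copy whose block had length $n$ and ended in round $e$, so that $n\ge t-e$. Every earlier block ended in a round $e'\le e-n$, and hence $t-e'\ge2(t-e)$. These distances lie in $[1,N]$, so at most $1+\log_2N$ copies are waiting.

The stopping rule gives $\sum_jr_j\le B+D\le2B$. As long as the states of a block are regular, Lemma 4(a) bounds the partial sums of $\|u_j\|$ by $12B$. Since $12\tau\eta B\le1/(100D)$, Lemma 3(d) shows that the next state is regular, provided it is admissible.

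Admissibility follows in the same induction. A block and its correction increase $\|Y\|$ by at most $2\|M\|\le2N$, and there are at most $T$ blocks. Shrinking preserves admissibility because $\gamma\le2c_2/c_3\le\frac12$, and Balance preserves it by Lemma 2. ∎

**Proof of Lemma 6.** The end of the block is a stopping time. Given the history up to that time, $X'_1,\dots,X'_n$ are i.i.d. with law $\mathcal D$. Hence $\mathbb E'\Delta=\sum_jR_ju_j$. By Lemmas 4(c) and 5,
$$\|\mathbb E'\Delta\|\le\sum_{j\le n}\|R_ju_j\|\lesssim CB\sqrt{n/N}.\tag{9}$$

*Discarded corrections.* The variable $\frac1j\sum_{s\le j}\operatorname{tr}g_j^{[j]}(X'_s)$ is a sum of conditionally independent $[0,1]$-valued variables, with total mean at most $3D$. Since $C\ge18D$, Chernoff's bound shows that it exceeds $C$ with probability at most $2^{-C}$.

If this happens for no $j$, then $\|\Delta\|\le36(C+3)B\le1/(\tau\eta)$, so $\Delta'=\Delta$. In every case $\|\Delta\|\lesssim NB\le N^3$. Therefore $\mathbb E'\|\Delta-\Delta'\|\lesssim N^42^{-C}\le1/N$, which proves the first claim.

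*Second moment.* Since $\|\Delta'\|\le\|\Delta\|$, in view of (9) it suffices to bound the conditional variance of $\Delta$. In the Hilbert space $L^2(\mathcal D;\mathbb R^D)$, with norm $\|\cdot\|_{\mathcal D}$, define
$$\Xi_j=\mathbb 1\{j\le n\}\,\widehat H_j^{-1}g_j^{[j]}(\cdot)\,u_j,\qquad\bar\Xi_j=\mathbb E_j\Xi_j.$$
Here $\mathbb E_j$ conditions on the history before round $j$ of the block, which determines the event $\{j\le n\}$. Collecting the terms of $\Delta$ by fresh context gives
$$\mathbb E'\|\Delta-\mathbb E'\Delta\|^2\le\sum_{s\ge1}\Big\|\sum_{j\ge s}\frac{\Xi_j}j\Big\|_{\mathcal D}^2.$$

Split $\Xi_j=(\Xi_j-\bar\Xi_j)+\bar\Xi_j$. By (8) and Lemma 4(a), $\|\Xi_j\|_{\mathcal D}^2\lesssim jr_j$ for $j\le n$. Martingale differences are orthogonal, so
$$\mathbb E_0\sum_s\Big\|\sum_{j\ge s}\frac{\Xi_j-\bar\Xi_j}j\Big\|_{\mathcal D}^2\le\sum_j\frac{\mathbb E_0\|\Xi_j\|_{\mathcal D}^2}j\lesssim\mathbb E_0\sum_{j\le n}r_j.$$

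For the means we use the dual form of Hardy's inequality,
$$\sum_s\Big(\sum_{j\ge s}\frac{y_j}j\Big)^2\le4\sum_jy_j^2,$$
with $y_j=\|\bar\Xi_j\|_{\mathcal D}$. Recall that $\mathbb E_ju_j=\vartheta_j+b_j$, and that $g_j^{[j]}$ is $g_j$ times a scalar in $[0,1]$. By (7), (8) and Lemma 4(b), for $j\le n$,
$$y_j^2\lesssim\bar r_j+j\|b_j\|^2\lesssim\bar r_j+\frac{Cj\bar r_j+\rho^2D^2C^2}N.$$
Under $\mathbb E_0$ we may replace $\bar r_j$ by $r_j$, and $\sum_{j\le n}jr_j\le2Bn$. Summing over $j$ and adding the square of (9) proves the second claim. ∎

**Proof of Lemma 7.** The matrix $M$ is constant in Steps 1–3. So $V$ is constant as well, and is determined at the start of the block. Let $p_{n+1}$ correspond to the state after Step 1.

Apply Lemma 3(a) to each update and to the correction, Lemma 3(b) to the shrinking, and Lemma 2 to Balance. This gives
$$\frac{F^+-F^-}\eta\le-\sum_j\langle u_j,p_j\rangle+\langle\Delta',p_{n+1}\rangle+3\tau\eta\Big(\sum_j\|u_j\|^2+\|\Delta'\|^2\Big)+c_2\omega(n)(2D-V).\tag{10}$$
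By Lemmas 4(a) and 6, and since $\tau\eta\le1/(\rho B^2)$, the quadratic terms have expectation $\lesssim\mathbb E_0\big[\tau\eta\sum_jr_j+\omega(n)\big]$.

For the correction, write
$$\langle\mathbb E'\Delta',p_{n+1}\rangle=\sum_j\langle R_ju_j,p_j\rangle+\sum_j\langle R_ju_j,p_{n+1}-p_j\rangle+\Big\langle\mathbb E'\Delta'-\sum_jR_ju_j,\ p_{n+1}\Big\rangle.$$
Lemma 3(d) gives $\|p_{n+1}-p_j\|\lesssim D\tau\eta B$. By (9), the second sum is therefore $\lesssim D\tau\eta B^2C\sqrt{n/N}\le D\,\omega(n)$. By Lemma 6, the last term is $\lesssim(D+V)/N\le(D+V)\,\omega(n)$.

After adding $\sum_j\langle\vartheta_j,p_j\rangle$ to (10), the remaining linear terms are $\sum_j\langle\vartheta_j-(I-R_j)u_j,\,p_j\rangle$. The quantities $\vartheta_j$, $R_j$ and $p_j$ are determined before round $j$. By Lemma 4(c), the expectation of these terms is
$$\lesssim(D+V)\,\mathbb E_0\sum_{j\le n}\Big(\frac C{\sqrt{jN}}+\frac{\rho B(1+jr_j)}N\Big)\lesssim(D+V)\,\mathbb E_0\,\omega(n).$$

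None of these implicit constants depends on $c_2$. For $c_2$ large enough, the term $-c_2\omega(n)V$ in (10) cancels all the terms containing $V$. ∎

**Proof of Theorem 8.** *One run.* Condition on the history at the start of a run and on a good pool. We claim that for $\eta\le\eta_0$, the expected regret against $a^*$ of a run ended at any stopping time is
$$\lesssim\frac\alpha\eta+\tau\eta\,\mathbb E\sum_{t\in\text{run}}r_t.\tag{11}$$

With a sampler, each round increases $\|Y\|$ by at most $N\sqrt D$, so the states are admissible. By Lemmas 2–4, the conditional expected change of $F$ in round $t$ is at most
$$-\eta\langle\vartheta_t,p_t\rangle+\frac\eta T(3D+V)+108\tau\eta^2\bar r_t+\frac\eta T(2D-V).$$
Summing and applying Lemma 3(c) proves (11).

Without a sampler, sum Lemma 7 over the blocks. The potentials telescope separately for each copy. By Lemma 3(c), the $O(\Lambda)$ copies contribute $O(D\Lambda^2/\eta)$ in total.

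Let $r$ be the sum of $r_t$ over the run. There are at most $1+r/B$ blocks, and their lengths sum to at most $N$. By Cauchy–Schwarz and $B=DC^2$,
$$D\sum_{\text{blocks}}\omega(n)\le DC\sqrt{1+r/B}+D\rho B^2\le\sqrt{Dr}+2D\rho B^2\lesssim\frac D\eta+\eta r.$$
This proves (11).

*Halving the learning rate.* A run with rate $\eta$ has $\sum_tr_t\le\alpha/(\tau\eta^2)+D$. Since $\tau\eta^2D\le\alpha$, inequality (11) bounds its conditional expected regret by $O(\alpha/\eta)$. These bounds grow geometrically, so their sum is $O(\alpha/\eta_{\rm last})$, where $\eta_{\rm last}$ is the last rate used with the pool. The halving rule gives
$$\frac\alpha{\eta_{\rm last}}\le\max\Big\{\frac\alpha{\eta_0},\ 2\sqrt{\alpha\tau\textstyle\sum_tr_t}\Big\},$$
where the sum is over the rounds served by the pool. By Jensen's inequality, these rounds have expected regret $\lesssim\sqrt{\alpha\tau\,\mathbb E\sum_tr_t}+\alpha/\eta_0$.

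*Summing over pools.* Each pool is bad with probability at most $T^{-2}$, so bad pools cost $O(D)$ in total. Passing from $a^*$ to $\pi$ also costs $O(D)$. With a sampler there is a single pool, and the stated bound follows.

Without a sampler, the epochs with $\epsilon>1$ contain $O(D^3\Lambda)$ rounds and cost $O(D^4\Lambda)$. In every other epoch, $B\lesssim D^5\Lambda^2$, so $\alpha/\eta_0\lesssim\rho\tau D^{11}\Lambda^6$. Summing over the $O(\Lambda)$ epochs with Cauchy–Schwarz gives the stated bound.

*Nonnegative losses.* In this case $L=L^*+\mathcal R_T$, where $L^*$ is the loss of the best policy. An inequality $\mathcal R_T\le\sqrt{y(L^*+\mathcal R_T)}+y'$ implies $\mathcal R_T\le2\sqrt{yL^*}+y+2y'$, and $y\lesssim y'$ in both bounds. ∎

## C DETAILS OF SECTION 5 (LOWER BOUNDS)

**Proof of Theorem 11.** We use two non-contextual results. Each provides an action set and a random sequence of $n$ vectors in $[0,1]^K$ on which every algorithm has expected regret at least $v_n$ against the best action in hindsight.

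- *Semi-bandit.* For $k\ge2$ arms, Auer et al. (2002, Theorem 5.1) give the lower bound $\frac1{20}\min\{\sqrt{kn},n\}$. Take $k=K/m$ disjoint actions of size $m$, with equal losses within each action. Then $v_n=\frac1{20}\sqrt{mKn}$.
- *Full-bandit.* For $m$ simultaneous bandit problems with $K/m$ arms each and $n\ge mK$, Cohen et al. (2017, Theorem 5) give $v_n\gtrsim m^{3/2}\sqrt{Kn/\ln n}$.

Let $\mathcal D$ be uniform on $e_1,\dots,e_d$, and draw $d$ independent such sequences. Row $i$ of $\Theta_t$ is the first unused vector of sequence $i$, and that vector is used up when $X_t=e_i$. Once the sequence is exhausted, the row is zero. Every policy then has total loss at most $dmn=L$.

Continue the game past $T$, with the learner playing arbitrarily, until all sequences are exhausted. The learner's play in context $e_i$ is a randomised non-contextual algorithm for sequence $i$, because the contexts and the other sequences are independent of that sequence. Its expected regret in this context is therefore at least $v_n$.

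By Chernoff's bound, $e_i$ occurs fewer than $n$ times in the first $T$ rounds with probability at most $e^{-n/4}$. So the rounds after $T$ account for at most $mne^{-n/4}$ of this regret, which is at most $v_n/2$ for $n\ge n_0$.

Sum over $i$, and fix sequences for which the expected regret is at least its average. The best action for each sequence now defines a fixed policy, against which the regret is at least $dv_n/2$. Substituting $n=L/(dm)$ gives both bounds. ∎
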